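# ENTANGLED AGGREGATION IN QUANTUM FEDERATED LEARNING: THE MINIMAX ERROR AT EVERY QUERY BUDGET

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

When each of $K$ clients measures its own gradient, the shot variance of the aggregate falls like $1/K$. We determine how fast it can fall when the clients share entanglement. Our model is noiseless and black-box: each client may make $q$ calls to the circuit encoding one coordinate of its gradient, or to the inverse of that circuit. For aggregation weights $\mathbf p$, the minimax root-mean-square error is $\Theta(\|\mathbf p\|_{q+1}/q)$, with universal constants, for all $K$ and $q$. Without entanglement it is $\Theta(\|\mathbf p\|_2/q)$. With equal weights, two calls per client thus lower the mean-squared error from order $K^{-1}$ to $K^{-4/3}$, and no protocol does better. For equal weights, $q\ge2$, a known heterogeneity bound $\zeta$, and $m$ uniformly sampled participants, the minimax mean-squared error is
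$$\Theta\Big(\frac{K-m}{m(K-1)}\,\zeta^2+\frac{(1+m\zeta^2)^{2/(q+1)}}{q^2m^2}\Big).$$
The case $\zeta=0$ gives Heisenberg-limited amplitude estimation at constant query depth. Given such gradient oracles and full participation, we also obtain a smooth nonconvex convergence bound whose noise term has a superlinear speedup in $K$.

## 1 INTRODUCTION

The $1/K$ law for shot noise in quantum federated learning (QFL) comes from the way clients are operated. Each client turns its circuit runs into classical numbers, and the server averages the resulting independent errors. The server, however, needs only a weighted sum. Entangled clients can measure that sum while learning almost nothing about its terms.

Existing convergence analyses treat clients that measure separately (Pokharel et al., 2026; Shaon et al., 2026). Our starting point is Anonymous (2027), which bounds the discrepancy $\mathcal E_t=\boldsymbol\Delta^{(t)}+\eta_t\mathcal T\nabla F(\boldsymbol\theta^{(t)})$ between the server update and an ideal $\mathcal T$-step gradient update. Remark C.23 of that paper observes that its bound allows dependent client errors and improves when the errors are uncorrelated. This suggests designing the dependence. *How small can the discrepancy be made with a given number of circuit runs per client, and what do heterogeneity and partial participation cost at that optimum?*

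Two regimes are understood. Independent shots give an error governed by $\|\mathbf p\|_2$. Entangled sensors with ideal phase gates give an error governed by $\|\mathbf p\|_\infty$ (Eldredge et al., 2018; Proctor et al., 2018). A variational circuit supplies an expectation value, which must first be converted into a phase. The closest earlier algorithm (Oshio et al., 2025) spends order $\log K$ calls per processor on this conversion. We find the optimal error at every budget.

The paper makes four contributions.

- **An $\ell_{q+1}$ law.** With $q$ calls per client, the minimax error for one gradient coordinate is of order $\|\mathbf p\|_{q+1}/q$. We also solve the problem for unequal budgets. The optimal protocol uses one shared entangled state and one classical message per client. The lower bound allows unlimited adaptivity and quantum communication.
- **The cost of heterogeneity and participation.** For equal weights and $q\ge2$, we determine the minimax error jointly in $K,m,q,\zeta$. Under full participation, heterogeneity multiplies the Heisenberg error $1/(qK)$ by $(1+K\zeta^2)^{1/(q+1)}$.
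- **Amplitude estimation at constant query depth.** Error $\varepsilon$ is achievable with $O(1/\varepsilon)$ calls in three parallel layers. This removes the logarithmic terms from the query count and query depth of Oshio et al. (2025).
- **Consequences for training.** We prove a nonconvex rate with superlinear speedup under full participation. For a two-qubit model, we determine the best stationarity attainable by any black-box algorithm.

**Table 1:** Root-mean-square error of an equally weighted average over $K$ parties with $q$ calls each.

| Work | Oracles | Budget | Error |
|---|---|---|---|
| Independent shots | Different circuits | $q\ge1$ | $O(1/\sqrt{qK})$ |
| Eldredge et al. (2018) | Phase gates with known generators | $q\ge1$ | $\Theta(1/(qK))$ |
| Oshio et al. (2025) | One common circuit | $q=\Omega(\log K)$ | $O(1/(qK))$ |
| **This paper**, no entanglement | Different circuits | $q\ge1$ | $\Theta(1/(q\sqrt K))$ |
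| **This paper** | Different circuits | $q\ge1$ | $\Theta(K^{1/(q+1)}/(qK))$ |
| **This paper** | Heterogeneity at most $\zeta$ | $q\ge2$ | $\Theta((1+K\zeta^2)^{1/(q+1)}/(qK))$ |

## 2 PRELIMINARIES

The global objective is $F=\sum_{k=1}^Kp_kF_k$ on $\mathbb R^d$, where $p_k>0$ and $\sum_kp_k=1$. We write $a\asymp b$ when $a/b$ lies between two positive universal constants. Until Section 4, we fix the broadcast model $\boldsymbol\theta$ and one coordinate $j$. Put $x_k=\partial_jF_k(\boldsymbol\theta)$ and $\bar x=\sum_kp_kx_k$.

**Assumption 2.1** (Coherent gradient oracle). *Client $k$ has black-box access to a unitary $U_k$ such that $\langle0|U_k^\dagger ZU_k|0\rangle=x_k\in[-1,1]$, where $Z$ acts on a designated readout qubit. A* call *is one application of $U_k$ or $U_k^\dagger$, possibly controlled.*

A *shot* is one call followed by a measurement of $Z$. For Pauli rotations and the loss $-yf_{\boldsymbol\theta}(\mathbf z)$ with $y=\pm1$, the parameter-shift rule supplies $U_k$ with one run of the classifier. One prepares a uniform superposition of a data index and a sign $s$, runs the classifier at $\boldsymbol\theta+s\frac\pi2\mathbf e_j$, and flips the readout when $sy=1$. More generally, any coherently implemented unbiased estimator with values in $[-1,1]$ supplies such an oracle.

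**Definition 2.2** (Protocols). *A protocol with budgets $\mathbf q=(q_1,\dots,q_K)$, $q_k\ge1$, is a finite adaptive sequence of calls, oracle-independent quantum operations, and finite-outcome measurements. It may use shared randomness, calls client $k$ at most $q_k$ times on every branch, and outputs $Y\in\mathbb R$. It is* unentangled *if the parties start in a product state and communicate only classically. Its* risk *is the supremum of $\mathbb E(Y-\bar x)^2$ over admissible oracles.*

If the server moves coordinate $j$ by $-\eta_t\mathcal TY$, then coordinate $j$ of $\mathcal E_t$ equals $-\eta_t\mathcal T(Y-\bar x)$. The risk is therefore the normalized mean-squared update discrepancy.

**Assumption 2.3** (Heterogeneity and participation). *Let $K\ge2$ and $p_k=1/K$. A bound $\zeta\in[0,1]$ with $\frac1K\sum_k(x_k-\bar x)^2\le\zeta^2$ is known. Only the clients in a uniformly random $m$-subset $\mathcal S$ may be called.*

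Write $c_m=\frac{K-m}{m(K-1)}$. Under Assumption 2.3, the mean of the $x_k$ over a uniform $m$-subset has mean-squared error at most $c_m\zeta^2$. This follows from the classical finite-population identity (Anonymous, 2027, Lemma C.31).

## 3 ENTANGLED AGGREGATION

We first construct the protocol and then prove that it is optimal. Proofs appear in Appendices B and C.

### 3.1 Local Circuits and the Aggregation Protocol

Each client holds a *pointer* register with basis $|1\rangle,\dots,|M\rangle$. The first lemma provides a family of channels on this register at a cost of one call per polynomial degree.

**Lemma 3.1** (One call per degree). *Let $\Gamma(x)$ be an $M\times M$ matrix polynomial of degree at most $q$. Suppose it is positive semidefinite with unit diagonal for every $x\in[-1,1]$. With $q$ uncontrolled calls, client $k$ can implement the channel $|j\rangle\langle l|\mapsto\Gamma_{lj}(x_k)|j\rangle\langle l|$.*

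For example, with $q=M=2$ we may take the off-diagonal entry $1+ix-x^2$, whose squared modulus is $1-x^2+x^4\le1$. It imprints a phase at first order in $x$ and loses coherence only at second order. No affine function bounded by one does this.

Ideally the pointer would acquire phases $e^{iux}$, but these are not polynomials in $x$. The next lemma adds a small centered noise to $x$ so that its characteristic function becomes *exactly* polynomial on a band of frequencies.

**Lemma 3.2** (Band-limited polynomial noise). *There is a universal constant $C_0$ with the following property. Let $q\ge2$ and $b>0$ satisfy $\rho:=C_0b/(q+1)\le1$, and put $\kappa=\rho^{q+1}/4$. There are real random variables $N_\xi$, $\xi\in[-2,2]$, such that*
$$\mathbb EN_\xi=0,\qquad \mathbb EN_\xi^2=\kappa\xi^2/b^2,$$
*and, for each $u\in[-b,b]$, the map $\xi\mapsto\mathbb Ee^{iu(\xi+N_\xi)}$ is a polynomial of degree at most $q$.*

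A pointer restricted to a frequency band has limited resolution. Unentangled clients would each pay for this resolution. Clients sharing one entangled pointer pay for it once.

**Proposition 3.3** (Entangled aggregation). *Let $p_k>0$ with $\sum_kp_k\le1$, and let $q_k\ge2$. Choose a center $a\in[-1,1]$, a range $L\ge3$, and a bandwidth $\Lambda>0$ such that $\rho_k:=C_0\Lambda p_k/(q_k+1)\le1$ for all $k$. Put $\kappa_k=\rho_k^{q_k+1}/4$ and $M=\lfloor\Lambda L/\pi\rfloor+1$.*

*There is a protocol in which each client holds one $M$-dimensional share of an entangled state, makes $q_k$ calls, and sends $\lceil\log_2M\rceil$ classical bits. Its output $Y$ is distributed as the reduction modulo $2L$ to $[-L,L)$ of a random variable $Y^*$ satisfying*
$$\mathbb EY^*=\bar x,\qquad \operatorname{Var}Y^*\le\frac{25+\sum_k\kappa_k(x_k-a)^2}{\Lambda^2}.\tag{1}$$
*Moreover,*
$$\mathbb E(Y-\bar x)^2\le4\operatorname{Var}Y^*,\qquad \mathbb EY^2\le\mathbb E(Y^*)^2,\qquad|\mathbb EY-\bar x|\le\frac{2(1+\operatorname{Var}Y^*)}{L}.\tag{2}$$

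**Remark 3.4** (Bias and privacy). *Increasing $L$ makes the bias arbitrarily small without further calls. Conditional on $Y$, the distribution of the messages does not depend on the oracles; see (5). When the shared state is prepared correctly, the messages therefore reveal nothing beyond $Y$.*

### 3.2 Minimax Analysis

Let $\mathcal N(\mathbf p,\mathbf q)$ be the unique positive solution of
$$\sum_{k=1}^K\Big(\frac{p_k}{(q_k+1)\,\mathcal N}\Big)^{q_k+1}=1.\tag{3}$$
For a common budget $q$, this gives $\mathcal N=\|\mathbf p\|_{q+1}/(q+1)$.

Our *hard instances* are one-qubit angle encodings. For $x_k=\cos\varphi_k$, take $U_k=R_y(z_k)$, where the $z_k$ are independent and uniform on the list $\varphi_k,\,-\varphi_k,\,2\pi+\varphi_k,\,2\pi-\varphi_k$.

**Lemma 3.5** (Polynomial structure). *Fix a protocol's shared randomness. Averaged over the hard instances, the probability $P_\tau(\mathbf x)$ of each measurement record $\tau$ is a polynomial of degree at most $q_k$ in $x_k$. For an unentangled protocol, it is a product of univariate polynomials.*

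A total-degree argument yields only the Heisenberg bound $1/(qK)$. The following lemma uses the individual degrees and shows that the approximation errors of different clients must accumulate.

**Lemma 3.6** (Individual-degree lower bound). *Let $p_k>0$ be arbitrary and $\sigma>0$. Suppose that $\mathbb E_{\mathbf x}e^{i\lambda Y}$ is, for every real $\lambda$, a polynomial of degree at most $q_k$ in $x_k$. Suppose also that $\mathbb E_{\mathbf x}(Y-\sum_kp_kx_k)^2\le\sigma^2$ on $[-1,1]^K$. Then $\sigma\ge\mathcal N(\mathbf p,\mathbf q)/(5\pi)$.*

**Theorem 3.7** (Minimax error under full participation). *Suppose Assumption 2.1 holds.*

*(a) For all weights and budgets, the minimax risk is $\asymp\mathcal N(\mathbf p,\mathbf q)^2$. For a common budget $q\ge1$, it is $\asymp\|\mathbf p\|_{q+1}^2/q^2$.*

*(b) For a common budget $q\ge1$, the minimax risk of unentangled protocols is $\asymp\|\mathbf p\|_2^2/q^2$.*

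*(c) For equal weights and a common budget $q$, unentangled protocols have risk at least $1/(41q^2K)$ even under the promise $x_1=\dots=x_K$. If $q=1$, this holds for all protocols.*

For equal weights, entanglement reduces the risk by a factor of order $K^{(q-1)/(q+1)}$. The gain begins at two calls. Under unrestricted heterogeneity, the Heisenberg error $O(1/(qK))$ is attainable exactly when $q=\Omega(\log K)$. The next theorem shows that heterogeneity is the source of this logarithm.

**Theorem 3.8** (Heterogeneity and partial participation). *Under Assumptions 2.1 and 2.3, for a common budget $q\ge2$ and every $1\le m\le K$, the minimax risk is*
$$\asymp\;c_m\zeta^2+\frac{(1+m\zeta^2)^{2/(q+1)}}{q^2m^2}.\tag{4}$$

The finite-population term is thus unavoidable, even with entanglement. If $m\le K/2$ and $m\zeta^2\ge1$, it dominates and the risk is $\asymp\zeta^2/m$.

**Corollary 3.9** (Parallel amplitude estimation). *Suppose $K\ge2$ processors may share entanglement, and each makes $q\ge2$ calls to the same unknown $U$ or its inverse. They can estimate $\langle0|U^\dagger ZU|0\rangle$ with root-mean-square error $O(1/(qK))$, using at most $q+1$ parallel layers of calls. This order is optimal among all algorithms making $qK$ calls.*

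## 4 CONSEQUENCES FOR TRAINING

Running Proposition 3.3 on each coordinate gives an estimate $\mathbf Y^{(t)}$ of $\nabla F(\boldsymbol\theta^{(t)})$. The server sets $\boldsymbol\theta^{(t+1)}=\boldsymbol\theta^{(t)}-\eta\mathbf Y^{(t)}$.

**Theorem 4.1** (Nonconvex stationarity). *Let $p_k=1/K$ with full participation. Suppose $F$ is $\beta$-smooth, $F(\boldsymbol\theta^{(0)})-\inf F\le\Delta$ with $\beta,\Delta>0$, and $\frac1K\sum_k\|\nabla F_k-\nabla F\|_2^2\le\zeta^2$ everywhere. Suppose Assumption 2.1 holds at every model and coordinate. With $q\ge2$ calls per client, coordinate, and round, the parameters can be chosen so that*
$$\frac1T\sum_{t=0}^{T-1}\mathbb E\|\nabla F(\boldsymbol\theta^{(t)})\|_2^2\le C\Big[\frac{\beta\Delta}T+\sqrt{\frac{\beta\Delta d}T}\;\frac{(1+K\zeta^2/d)^{1/(q+1)}}{qK}\Big],$$
*where $C$ is universal.*

With independent shots, the corresponding noise term is $\sqrt{\beta\Delta d/(TqK)}$, so the number of rounds it requires scales as $K^{-1}$. In Theorem 4.1, with the other parameters fixed, that number scales as $K^{-2q/(q+1)}$, and as $K^{-2}$ when $\zeta=0$.

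Local updates evaluate circuits away from the broadcast model. The next result shows that this freedom cannot improve the law in general. Consider the state $R_y(z_k)|0\rangle\otimes R_y(\theta)|0\rangle$ and the observable $(Z\otimes X-I\otimes Z)/2$, so that
$$F_k(\theta)=\tfrac12(\cos z_k\sin\theta-\cos\theta).$$

**Theorem 4.2** (Optimal training of a two-qubit model). *Consider algorithms that access $z_k$ only through at most $q$ runs in total of this circuit or its inverse, at any values of $\theta$, and output $\hat\theta$. The minimax value of $\mathbb E\,F'(\hat\theta)^2$ is $\asymp\|\mathbf p\|_{q+1}^2/q^2$. For unentangled algorithms, which include proximal local training with any schedules, it is $\asymp\|\mathbf p\|_2^2/q^2$.*

## 5 CONCLUSION

In the noiseless black-box model, $q$ calls per entangled client replace the Euclidean norm of the aggregation weights by their $\ell_{q+1}$ norm, and this is optimal. Two calls suffice for the Heisenberg limit when the clients agree. Theorem 3.8 determines, up to universal constants, how much of this gain survives heterogeneity and client sampling. Appendix D.2 states the limits of the model.

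## REFERENCES

Anonymous. Finite-shot quantum federated learning: Trajectory-dependent update discrepancies and nonconvex convergence under proximal dynamics. Submitted to *ICLR*, 2027.

R. Beals, H. Buhrman, R. Cleve, M. Mosca, and R. de Wolf. Quantum lower bounds by polynomials. *J. ACM*, 48(4), 2001.

G. Brassard, P. Høyer, M. Mosca, and A. Tapp. Quantum amplitude amplification and estimation. *Contemp. Math.*, 305, 2002.

V. Bužek, R. Derka, and S. Massar. Optimal quantum clocks. *Phys. Rev. Lett.*, 82, 1999.

Z. Eldredge, M. Foss-Feig, J. Gross, S. Rolston, and A. Gorshkov. Optimal and secure measurement protocols for quantum sensor networks. *Phys. Rev. A*, 97, 2018.

J. Erle and B. Koczor. Optimal and practical amplitude estimation at any depth. arXiv:2608.24434, 2026.

S. Ghadimi and G. Lan. Stochastic first- and zeroth-order methods for nonconvex stochastic programming. *SIAM J. Optim.*, 23(4), 2013.

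R. Gill and B. Levit. Applications of the van Trees inequality: A Bayesian Cramér–Rao bound. *Bernoulli*, 1, 1995.

T. Giurgica-Tiron, I. Kerenidis, F. Labib, A. Prakash, and W. Zeng. Low depth algorithms for quantum amplitude estimation. arXiv:2012.03348, 2020.

L. Grover. Quantum telecomputation. arXiv:quant-ph/9704012, 1997.

J. Haah. Product decomposition of periodic functions in quantum signal processing. *Quantum*, 3, 2019.

L. Laneve. Quantum signal processing over SU(N). arXiv preprint, 2023.

O. Lepski, A. Nemirovski, and V. Spokoiny. On estimation of the $L_r$ norm of a regression function. *Probab. Theory Relat. Fields*, 113, 1999.

C. Li, N. Kumar, Z. Song, S. Chakrabarti, and M. Pistoia. Privacy-preserving quantum federated learning via gradient hiding. arXiv:2312.04447, 2023.

A. Nayak and F. Wu. The quantum query complexity of approximating the median and related statistics. *STOC*, 1999.

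K. Oshio, K. Wada, and N. Yamamoto. Near-Heisenberg-limited parallel amplitude estimation with logarithmic depth circuit. arXiv:2508.06121, 2025.

A. Pokharel, S. Shaon, T. Morris, and D. Nguyen. Distributed quantum learning over near-term devices: Convergence analysis and security design. arXiv:2606.20606, 2026.

T. Proctor, P. Knott, and J. Dunningham. Multiparameter estimation in networked quantum sensors. *Phys. Rev. Lett.*, 120, 2018.

M. Rosenblum. Vectorial Toeplitz operators and the Fejér–Riesz theorem. *J. Math. Anal. Appl.*, 23, 1968.

S. Shaon, C. Brinton, and D. Nguyen. Communication-efficient quantum federated learning over large-scale wireless networks. arXiv:2603.01222, 2026.

## A RELATED WORK

**Quantum federated learning.** Anonymous (2027), Pokharel et al. (2026), and Shaon et al. (2026) give finite-shot upper bounds for particular local-update methods. We take the update discrepancy and the heterogeneity and sampling models from the first of these. Li et al. (2023) aggregate gradients in the phase of a GHZ state to hide individual contributions. Remark 3.4 uses the same masking mechanism.

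**Amplitude estimation.** Sequential estimation attains error $O(1/q)$ (Brassard et al., 2002), which is optimal (Nayak & Wu, 1999). Giurgica-Tiron et al. (2020) and Erle & Koczor (2026) study depth-limited estimation from separately measured circuits. Distributing mean estimation over processors that share a cat state goes back to Grover (1997).

Oshio et al. (2025) combine a GHZ state with quantum signal processing. For a common oracle on $K$ processors, they use $O(1/\varepsilon+K\log K)$ calls at depth $O(1/(\varepsilon K)+\log K)$, and prove optimality up to the additive logarithm. Their phase conversion can also be applied client by client when $q=\Omega(\log K)$. Our contribution is the optimal error for all smaller budgets, its dependence on weights and heterogeneity, and the matching lower bounds.

**Techniques.** The factorization in Lemma 3.1 is a standard step in quantum signal processing (Haah, 2019; Laneve, 2023). The sine-shaped pointer state is standard in phase estimation (Bužek et al., 1999). Lemma 3.5 adapts the polynomial method of Beals et al. (2001). Measures that annihilate polynomials are a familiar tool for statistical lower bounds (Lepski et al., 1999). The main new ingredients are Lemmas 3.2 and 3.6.

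## B ADDITIONAL DETAILS ON THE PROTOCOL

### B.1 Polynomial Channels

We use the matrix Fejér–Riesz theorem (Rosenblum, 1968). It states that an $M\times M$ trigonometric polynomial of degree at most $q$ that is everywhere positive semidefinite equals $Q(e^{i\varphi})^\dagger Q(e^{i\varphi})$ for an $M\times M$ polynomial $Q$ of degree at most $q$.

*Proof of Lemma 3.1.* Write $\Gamma(\cos\varphi)=Q(e^{i\varphi})^\dagger Q(e^{i\varphi})$, and let $v_j(z)$ be column $j$ of $Q$. Then $\|v_j(z)\|=1$ for $|z|=1$.

**Factorization.** Let $v(z)=\sum_{r=0}^qv^{(r)}z^r$ have unit norm on the circle, with $q\ge1$. The coefficient of $z^q$ in $\|v(z)\|^2$ gives $\langle v^{(0)},v^{(q)}\rangle=0$. Let $\Pi$ project onto the span of $v^{(q)}$. Then $(z^{-1}\Pi+I-\Pi)v(z)$ is a polynomial of degree at most $q-1$ with unit norm on the circle. Induction yields
$$v_j(z)=B_{j,q}(z)\cdots B_{j,1}(z)\,v_j^\circ,\qquad B_{j,r}(z)=z\Pi_{j,r}+I-\Pi_{j,r},$$
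with constant unit vectors $v_j^\circ$ and orthogonal projectors $\Pi_{j,r}$.

**Implementation.** Drop the index $k$ and write $x=\cos\varphi$ with $\varphi\in[0,\pi]$. There are unit vectors $b_0,b_1$ with $Zb_0=b_0$, $Zb_1=-b_1$, and
$$U|0\rangle=\cos\tfrac\varphi2\,b_0+\sin\tfrac\varphi2\,b_1.$$
Put $a_0=|0\rangle$, $a_1=U^\dagger(-\sin\frac\varphi2\,b_0+\cos\frac\varphi2\,b_1)$, and $R=2|0\rangle\langle0|-I$. Identify the two planes with $\mathbb C^2$ through the orthonormal bases $(a_0,a_1)$ and $(b_0,b_1)$. Then $U$ and $RU^\dagger Z$ rotate by $\varphi/2$, while $ZUR$ and $U^\dagger$ rotate by $-\varphi/2$.

Controlled on the pointer value $j$, prepare an ancilla in $v_j^\circ$. Start the oracle register in $|0\rangle$ and perform steps $r=1,\dots,q$:

- For odd $r$, apply $U$ on the range of $\Pi_{j,r}$ and $ZUR$ on its complement.
- For even $r$, apply $RU^\dagger Z$ on the range of $\Pi_{j,r}$ and $U^\dagger$ on its complement.

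Only $R$ and $Z$ need controls, so each step costs one uncontrolled call.

On the rotation eigenvectors $e_\pm=(1,\mp i)^\top/\sqrt2$, step $r$ acts on the ancilla as $e^{\mp i\varphi/2}B_{j,r}(e^{\pm i\varphi})$. Since $|0\rangle=(e_++e_-)/\sqrt2$, the final state of the oracle register and ancilla is
$$\psi_j=\tfrac1{\sqrt2}\big(e^{-iq\varphi/2}e_+\otimes v_j(e^{i\varphi})+e^{iq\varphi/2}e_-\otimes v_j(e^{-i\varphi})\big).$$
Hence $\langle\psi_l|\psi_j\rangle=\frac12[\Gamma_{lj}(\cos\varphi)+\Gamma_{lj}(\cos(-\varphi))]=\Gamma_{lj}(x)$. Discarding these two registers gives the channel. □

### B.2 Construction of the Noise

*Proof of Lemma 3.2.* Put $n=q+1\ge3$ and write $\hat g(v)=\int e^{ivy}g(y)\,dy$. Let
$$w(y)=\frac2{\pi(1+y^2)^2},$$
a probability density with mean zero and variance one. One of $|s|$ and $|y-s|$ is at least $|y|/2$, so $(w*w)(y)\le2w(y/2)\le32w(y)$.

For $j\ge1$, define
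$$\mathrm T_j(z)=\sum_{l=0}^{j-1}\frac{z^l}{l!},\qquad r_j(z)=1-e^{-z}\mathrm T_j(z)=\int_0^z\frac{s^{j-1}e^{-s}}{(j-1)!}\,ds.$$
Then $|r_j(z)|\le e^{|z|}|z|^j/j!$.

**Remainders as small signed densities.** Fix a smooth, real, even function $\chi$ that equals one on $[-1,1]$ and is supported in $[-2,2]$. Define $g_j$ by $\hat g_j(v)=\chi(v)r_j(ivb\xi)$. This transform is smooth, compactly supported, and Hermitian symmetric, so $g_j$ is a real Schwartz function.

Cauchy's estimate on the disc $|v|\le3$ bounds the first four derivatives of $\hat g_j$. Four integrations by parts then give, for a universal $A\ge1$,
$$|g_j|\le\alpha_jw,\qquad\alpha_j=A\,e^{3b|\xi|}\frac{(3b|\xi|)^j}{j!}.$$
Set $C_0=66\cdot18e^2A$. For $j\in\{n-2,n\}$ we have $j\ge n/3$, and therefore
$$3b|\xi|\le\frac{18j}{C_0}\cdot\frac{\rho|\xi|}2\le j.$$
Using $j!\ge(j/e)^j$, we obtain
$$\alpha_j\le A\Big(\frac{18e^2}{C_0}\Big)^j\Big(\frac{\rho|\xi|}2\Big)^j\le\frac1{66}\Big(\frac{\rho|\xi|}2\Big)^j.$$
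In particular, $\alpha_{n-2}\le1/66$ and $\alpha_n\le\kappa\xi^2/2$.

**The distribution.** Define
$$\nu_\xi=(1-\kappa\xi^2)\delta_0+\big[\kappa\xi^2(w+g_{n-2}-w*g_{n-2})-g_n\big]dy.$$
We have $\kappa\xi^2\le1$, and the bracket is at least $[\kappa\xi^2(1-33\alpha_{n-2})-\alpha_n]w\ge0$. Thus $\nu_\xi$ is a nonnegative measure, and it has a finite second moment. For $|v|\le1$,
$$\hat\nu_\xi(v)=1-r_n(ivb\xi)+\kappa\xi^2(\hat w(v)-1)\big(1-r_{n-2}(ivb\xi)\big).$$
Since $n\ge3$, this equals $1-\kappa\xi^2v^2/2+o(v^2)$ as $v\to0$. Hence $\nu_\xi$ has mass one, mean zero, and variance $\kappa\xi^2$.

Let $bN_\xi$ have law $\nu_\xi$. For $|u|\le b$,
$$\mathbb Ee^{iu(\xi+N_\xi)}=\mathrm T_n(iu\xi)+\kappa\xi^2\big(\hat w(u/b)-1\big)\mathrm T_{n-2}(iu\xi).$$
Both terms have degree at most $n-1=q$ in $\xi$. □

### B.3 The Shared Pointer

*Proof of Proposition 3.3.* Put $\delta=\pi/L$, so that $\delta(M-1)\le\Lambda\le\delta(M+1)$. The clients share the state
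$$\sum_{j=1}^M\gamma_j|j\rangle^{\otimes K},\qquad\gamma_j=\sqrt{\tfrac2{M+1}}\,\sin\tfrac{\pi j}{M+1}.$$

Apply Lemma 3.2 with budget $q_k$ and $b=\Lambda p_k$. Let $X_k=x_k+N^{(k)}_{x_k-a}$, with independent noises. The matrix
$$\Gamma^{(k)}_{lj}(x_k)=\mathbb E\,e^{i\delta(j-l)p_kX_k}$$
is positive semidefinite with unit diagonal. Since $|\delta(j-l)p_k|\le b$, it is a polynomial of degree at most $q_k$ on $[-1,1]$. Client $k$ applies the corresponding channel from Lemma 3.1.

The channels multiply the coherence between $|j\rangle^{\otimes K}$ and $|l\rangle^{\otimes K}$ by $\mathbb Ee^{i\delta(j-l)X}$, where $X=\sum_kp_kX_k$. The joint state is therefore the mixture, over $X$, of the states $\sum_j\gamma_je^{ij\delta X}|j\rangle^{\otimes K}$.

Each client now measures $|y\rangle\langle y|\,dy/2\pi$ on $[0,2\pi)$, where $|y\rangle=\sum_je^{ijy}|j\rangle$. This is a Fourier-basis measurement with an independent public offset uniform on $[0,2\pi/M)$, so the message takes $M$ values. The outcomes have joint density
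$$(2\pi)^{-K}\,\mathbb E\Big|\sum_j\gamma_je^{ij(\delta X-\sum_ky_k)}\Big|^2.\tag{5}$$
It depends on the outcomes only through their sum modulo $2\pi$.

By (5), that sum is distributed as $\delta X+W$ modulo $2\pi$. Here $W\in[-\pi,\pi)$ is independent of $X$ and has the even density $|\sum_j\gamma_je^{ijy}|^2/2\pi$. We have $\mathbb E\cos W=\sum_j\gamma_j\gamma_{j+1}=\cos\frac\pi{M+1}$, so
$$\mathbb EW^2\le\frac{\pi^2}2\,\mathbb E(1-\cos W)\le\frac{\pi^4}{4(M+1)^2}\le\frac{25\delta^2}{\Lambda^2}.$$
The server outputs $\sum_ky_k/\delta$ reduced to $[-L,L)$. Take $Y^*=X+W/\delta$. Since $p_k^2\operatorname{Var}X_k=\kappa_k(x_k-a)^2/\Lambda^2$, we obtain (1).

Finally, $|Y|\le|Y^*|$, and $Y=Y^*$ unless $|Y^*|\ge L$. In the latter case,
$$|Y-\bar x|\le L+1\le2(L-1)\le2|Y^*-\bar x|,\qquad|Y-Y^*|\le2(Y^*)^2/L.$$
Taking expectations proves (2). □

## C ADDITIONAL DETAILS ON THE MINIMAX ANALYSIS

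### C.1 Lower Bounds from Individual Degree

*Proof of Lemma 3.5.* Along a fixed record, all operations are determined. Each call to client $k$ has matrix entries affine in $\cos(z_k/2)$ and $\sin(z_k/2)$. The probability of the record therefore has degree at most $2q_k$ in this pair.

The two signs of the pair are independent and uniform, so averaging removes every monomial with an odd exponent. What remains has degree at most $q_k$ in the squares $(1+x_k)/2$ and $(1-x_k)/2$.

In an unentangled protocol, the operations along a fixed record are local and act on a product state. The probability factors over the parties, and independent averaging preserves this factorization. □

Averaging over records and shared randomness shows that every protocol satisfies the degree hypothesis of Lemma 3.6.

*Proof of Lemma 3.6.* Put $\lambda=1/(10\sigma)$ and
$$G(\mathbf x)=e^{-i\lambda\sum_kp_kx_k}\,\mathbb E_{\mathbf x}e^{i\lambda Y}.$$
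The error bound implies $|G-1|\le1/10$ on the cube.

**One client.** Let $n_k=q_k+1$ and $h_k=\min\{2/n_k,\ \pi/(\lambda p_k)\}$. For $0\le j\le n_k$, let $\mu_k$ give mass $2^{-n_k}\binom{n_k}j$ to the point $a_{k,j}=(j-n_k/2)h_k\in[-1,1]$. On these points define
$$\omega_k(a_{k,j})=e^{i\phi_k}(-1)^je^{i\lambda p_ka_{k,j}}.$$
By the binomial theorem, the phase $\phi_k$ can be chosen so that
$$\epsilon_k:=\int\omega_k\,d\mu_k=\sin^{n_k}(\lambda p_kh_k/2)\in[0,1].$$
With the other coordinates fixed, $\omega_kG$ equals $(-1)^j$ times a polynomial in $j$ of degree less than $n_k$. The $n_k$-th finite difference of that polynomial vanishes, which gives
$$\int\omega_kG\,d\mu_k=0.\tag{6}$$

**Accumulation over clients.** Put $f_k=(\omega_k-\epsilon_k)/4$. Then $\int f_k\,d\mu_k=0$ and $|f_k|\le1/2$. For $(s,t)\in[-1,1]^2$,
$$\mu_k^{s,t}=(1+s\operatorname{Re}f_k+t\operatorname{Im}f_k)\,\mu_k$$
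is a probability measure. Thus $H(s,t)=\int G\prod_kd\mu_k^{s,t}$ satisfies $|H-1|\le1/10$. The product rule and (6) give
$$(\partial_s+i\partial_t)H=\sum_k\int Gf_k\,d\mu_k\prod_{l\ne k}d\mu_l^{s,t}=-\frac14\sum_k\epsilon_k\int G\,d\mu_k\prod_{l\ne k}d\mu_l^{s,t}.$$
Since $\operatorname{Re}G\ge9/10$, the real part is at most $-\frac9{40}\sum_k\epsilon_k$ throughout the square.

The average of $\partial_sH$ over $s\in[-1,1]$ is $[H(1,t)-H(-1,t)]/2$, whose modulus is at most $1/10$. The same holds for $\partial_tH$. Averaging over the square gives $\frac9{40}\sum_k\epsilon_k\le\frac15$, so $\sum_k\epsilon_k\le8/9$.

In particular, every $\epsilon_k<1$. Hence $h_k=2/n_k$ and $\lambda p_k/n_k<\pi/2$. Using $\sin y\ge2y/\pi$ on $[0,\pi/2]$,
$$\sum_k\Big(\frac{p_k}{5\pi\sigma n_k}\Big)^{n_k}\le\sum_k\epsilon_k<1.$$
Comparison with (3) proves the claim. □

### C.2 Full Participation

We use the van Trees inequality (Gill & Levit, 1995). Consider a model with finitely many outcomes, polynomial probabilities, and Fisher information $I(t)$. Let $\varpi$ be a continuously differentiable prior density on an interval, vanishing at its endpoints. Every estimator of $ct$ then has Bayes risk at least $c^2/\big(\int I\varpi+\int\varpi'^2/\varpi\big)$.

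*Proof of Theorem 3.7.* **Part (a).** Lemmas 3.5 and 3.6 give the lower bound.

For the upper bound, apply Proposition 3.3 to the clients with $q_k\ge2$, taking $a=0$ and $\Lambda=1/(C_0\mathcal N)$. By (3), $\rho_k\le1$ and $\sum_k\kappa_k\le1/4$. Their weighted sum is estimated with mean-squared error at most $104C_0^2\mathcal N^2$. Clients with $q_k=1$ report one shot each. This adds independent centered noise of variance at most $\sum_{k:q_k=1}p_k^2\le4\mathcal N^2$.

**Part (b), upper bound.** For $q=1$, use shots. For $q\ge2$, each client runs Proposition 3.3 alone, with weight one, $a=0$, and $\Lambda=(q+1)/C_0$. The estimates are independent, with variances $O(q^{-2})$ and biases $O(1/L)$. For large $L$, their weighted sum has risk $O(\|\mathbf p\|_2^2/q^2)$.

**Part (b), lower bound.** Fix the shared randomness and discard records whose probability vanishes identically. Use the hard instances along $\mathbf x=t\mathbf v$, where $\mathbf v=\mathbf p/\|\mathbf p\|_\infty$ and $|t|\le1/2$. By the product form in Lemma 3.5, all remaining $P_\tau$ are positive except at finitely many $t$. That form also gives, for $k\ne l$,
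$$\sum_\tau\frac{\partial_kP_\tau\,\partial_lP_\tau}{P_\tau}=\sum_\tau\partial_k\partial_lP_\tau=0.$$

For a diagonal term, fix the other coordinates and put $x_k=\cos\varphi$. The scalar Fejér–Riesz theorem gives $P_\tau=|A_\tau(\varphi)|^2$, where $A_\tau$ has frequencies in $[-q/2,q/2]$. The vector $\mathbf A=(A_\tau)_\tau$ has unit norm. Bernstein's inequality, applied to its inner products with fixed unit vectors, gives $\|\mathbf A'\|\le q/2$. Therefore
$$\sum_\tau\frac{(\partial_kP_\tau)^2}{P_\tau}\le\frac{4\|\mathbf A'\|^2}{1-x_k^2}\le\frac43q^2.$$
It follows that $I(t)\le\frac43q^2\|\mathbf v\|_2^2$ almost everywhere.

The prior $\varpi(t)=2\cos^2(\pi t)$ has $\int\varpi'^2/\varpi=4\pi^2$. The target is $t\|\mathbf p\|_\infty\|\mathbf v\|_2^2$, and $\|\mathbf v\|_2\ge1$. The Bayes risk is thus at least
$$\frac{\|\mathbf p\|_\infty^2\|\mathbf v\|_2^4}{\frac43q^2\|\mathbf v\|_2^2+4\pi^2}\ge\frac{\|\mathbf p\|_2^2}{41q^2}.$$
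Averaging over the shared randomness preserves this bound.

**Part (c).** For equal weights, the family just used has $x_1=\dots=x_K$. If $q=1$, every protocol has multi-affine record probabilities. Hence $P_\tau(\mathbf x)=\mathbb EP_\tau(\mathbf s)$, where the $s_k$ are independent signs with means $x_k$. On the hard instances, the server can therefore simulate the protocol from one shot per client, and the unentangled bound applies. □

### C.3 Heterogeneity and Partial Participation

*Proof of Theorem 3.8.* Put $V=1+m\zeta^2$.

**Upper bound: finding a center.** Let $\ell=\lceil m/(2V)\rceil$, so that $\ell\zeta^2\le3/2$ and $m/\ell\le2V$. Choose a uniform $\ell$-subset $\mathcal P\subseteq\mathcal S$. Each member takes one shot, and $a\in[-1,1]$ is their average.

Since $\mathcal P$ is also uniform in the population, $\mathbb E(a-\bar x)^2\le1/\ell+c_\ell\zeta^2\le2/\ell$. Consequently,
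$$\mathbb E\sum_{k\in\mathcal S}(x_k-a)^2\le2m\zeta^2+\frac{4m}\ell\le10V,\qquad\mathbb E\sum_{k\in\mathcal P}(x_k-a)^2\le2\ell\zeta^2+4\le7.\tag{7}$$

**Upper bound for $q\ge3$.** Apply Proposition 3.3 to $\mathcal S$ with weights $1/m$, center $a$, and $\Lambda=mqV^{-1/(q+1)}/C_0$. Clients in $\mathcal P$ have $q-1\ge2$ calls left and satisfy $\rho_k\le1$, so $\kappa_k\le1/4$. The others have $q$ calls and $\kappa_k\le1/(4V)$.

By (1), (2), and (7), the mean over $\mathcal S$ is estimated with mean-squared error at most $117/\Lambda^2$. That mean is within mean-squared error $c_m\zeta^2$ of $\bar x$. Together these give the upper bound in (4).

**Upper bound for $q=2$.** If $m=1$, output zero. Otherwise use only $\mathcal S\setminus\mathcal P$, a uniform subset of size $m'=m-\ell\ge m/3$. Take weights $1/m'$ and $\Lambda=2m'V^{-1/3}/C_0$. The same calculation estimates its mean with mean-squared error $O(V^{2/3}/m^2)$. Its sampling error is at most
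$$c_{m'}\zeta^2=c_m\zeta^2+\frac{K\ell\zeta^2}{(K-1)mm'}\le c_m\zeta^2+\frac9{m^2}.$$

**Lower bound: the sampling term.** Let a protocol have risk at most $\sigma^2$. Draw $\alpha$ uniformly from $[0,1]$. Independently set each $x_k$ to $\zeta$ with probability $\alpha$, and to $-\zeta$ otherwise. Take $U_k=R_y(\arccos x_k)$. Every realization satisfies the heterogeneity promise.

Reveal the sampled values exactly. We have $\mathbb E\alpha(1-\alpha)=1/6$, and the expected posterior variance of $\alpha$ is $1/(6(m+2))$. The expected posterior variance of $\bar x$ therefore gives
$$\sigma^2\ge\frac{4\zeta^2}{K^2}\Big[\frac{K-m}6+\frac{(K-m)^2}{6(m+2)}\Big]=\frac{2\zeta^2(K-m)(K+2)}{3K^2(m+2)}\ge\frac29c_m\zeta^2.\tag{8}$$

**Lower bound: the measurement term.** There are three cases.

1. Suppose $m\zeta^2<1$, so $V<2$. Use the hard instances with every $x_k=t$. At most $qm$ calls occur, so $\mathbb E_te^{i\lambda Y}$ has degree at most $qm$ in $t$. Lemma 3.6 in one variable gives $\sigma\ge1/(5\pi(qm+1))$.

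2. Suppose $m\zeta^2\ge1$ and $m\ge K/2$. Put $J=\lfloor m\zeta^2\rfloor\ge V/3$. Let $x_1,\dots,x_J$ range over $[-1,1]$ and set the others to zero. The dispersion is at most $J/K\le\zeta^2$. Lemma 3.6 in these $J$ variables gives
$$\sigma\ge\frac{J^{1/(q+1)}}{5\pi K(q+1)}\ge\frac{(V/3)^{1/(q+1)}}{10\pi m(q+1)}.$$

3. Suppose $m\zeta^2\ge1$ and $m<K/2$. The second term of (4) is at most $V/(4m^2)\le\zeta^2/(2m)\le c_m\zeta^2$, so (8) suffices.

In each case, $\sigma^2$ is at least a universal multiple of both terms in (4). □

*Proof of Corollary 3.9.* Apply Theorem 3.8 with $\zeta=0$ and $m=K$. Finding the center takes one layer of calls, and the aggregation takes at most $q$ more. Optimality follows from Theorem 3.7(a) for one client with budget $qK$. □

## D ADDITIONAL DETAILS ON TRAINING

### D.1 Stationarity Bounds

*Proof of Theorem 4.1.* Put $V=1+K\zeta^2/d$. On each coordinate, apply Proposition 3.3 with $a=0$ and $\Lambda=K(q+1)V^{-1/(q+1)}/C_0$. Then $\kappa_k=1/(4V)$.

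Condition on the current iterate and write $\mathbf g=\nabla F(\boldsymbol\theta^{(t)})$. Since $\sum_k\|\nabla F_k\|_2^2\le K(\|\mathbf g\|_2^2+\zeta^2)$, equations (1) and (2) give
$$\mathbb E\|\mathbf Y^{(t)}\|_2^2\le\|\mathbf g\|_2^2+\frac{25d+K(\|\mathbf g\|_2^2+\zeta^2)/(4V)}{\Lambda^2}\le B\|\mathbf g\|_2^2+\sigma^2,$$
where $B=1+C_0^2$ and $\sigma^2=26d/\Lambda^2$. Here we used $K\zeta^2/V\le d$ and $V^{2/(q+1)}\le V$.

By (2), a sufficiently large $L$ makes the bias $\mathbf b=\mathbb E\mathbf Y^{(t)}-\mathbf g$ satisfy $\|\mathbf b\|_2^2\le\beta\Delta/T$ at every iterate.

The rest is the usual descent argument (Ghadimi & Lan, 2013). For $\eta\le1/(2\beta B)$, smoothness and Young's inequality yield
$$\mathbb EF(\boldsymbol\theta^{(t+1)})\le F(\boldsymbol\theta^{(t)})-\frac\eta4\|\mathbf g\|_2^2+\frac\eta2\|\mathbf b\|_2^2+\frac{\beta\eta^2\sigma^2}2.$$
Taking total expectations and summing bounds the average squared gradient by
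$$\frac{4\Delta}{\eta T}+\frac{2\beta\Delta}T+2\beta\eta\sigma^2.$$
Choose $\eta=\min\{1/(2\beta B),\sqrt{\Delta/(\beta\sigma^2T)}\}$. □

*Proof of Theorem 4.2.* A circuit run at any $\theta$ and a call to $U_k=R_y(z_k)$ simulate each other, because they differ by a known gate. These oracles include all the hard instances. With $x_k=\cos z_k$,
$$F'(\theta)=\tfrac12(\bar x\cos\theta+\sin\theta).$$
Given an estimate $Y$, the choice $\hat\theta=-\arctan Y$ satisfies $|F'(\hat\theta)|\le|Y-\bar x|/2$.

Conversely, suppose $\hat\theta$ is given. If $|\cos\hat\theta|\ge1/2$, put $Y=-\tan\hat\theta$, which gives $|Y-\bar x|\le4|F'(\hat\theta)|$. Otherwise put $Y=0$. In that case $|F'(\hat\theta)|\ge(\sqrt3-1)/4>1/6$, so $|Y-\bar x|\le6|F'(\hat\theta)|$.

Training and aggregation are thus equivalent up to constants, through classical postprocessing. Parts (a) and (b) of Theorem 3.7 complete the proof. □

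### D.2 Scope and Limitations

**Resources.** The protocols need noiseless shared entanglement and inverse circuits. We count oracle calls only, so Corollary 3.9 excludes the gate depth of preparing and processing the pointers. The universal constants are large and have not been optimized. We report no experiments.

**Losses and data.** For nonlinear losses, the existence of a bounded unbiased estimator is an assumption. If a mini-batch is drawn classically, $x_k$ is the mini-batch derivative and its sampling variance remains. The lower bounds concern algorithms that reach the data only through circuit calls.

**Dimension.** Budgets are counted per coordinate, as in parameter-shift training. We do not determine the optimal error when one budget is shared among all $d$ coordinates. Theorem 4.1 is an upper bound; matching bounds for training are proved only for the model of Theorem 4.2.
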